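# Is the Policy Gradient an Ascent Direction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most policy gradient implementations discount rewards but weight all timesteps equally. Nota and Thomas showed that this update need not be a gradient and can lead to the worst possible policy. Why does it work anyway? We give an answer that applies to every finite episodic MDP, every smooth policy parameterization, and every discount factor. Viewed as linear functions of the reward, the update and the gradient of the *undiscounted* return always form an acute angle. At any policy, the natural-gradient form of the update therefore increases the undiscounted return for all but a fraction $e^{-n/(8H)}$ of the rewards of a given on-policy norm. Here $n$ is the rank of the Fisher matrix and $H$ is the horizon, and the threshold $n\asymp H$ is sharp. Further, for occupancy matching and strongly regularized reward maximization, we prove local convergence with an error bound like that of temporal-difference learning. Both guarantees fail if the omitted discount factor is restored.

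## 1 Introduction

*Policy gradient methods* train a reinforcement learning (RL) agent by making actions more likely when they are followed by high rewards. To control variance, the rewards following an action are usually *discounted* by a factor $\gamma$ per step. The *policy gradient theorem* [17] then calls for an outer factor $\gamma^t$ on the update made at time $t$. Implementations almost always leave it out [19].

Nota and Thomas [14] proved that the resulting update need not be the gradient of any function. They also showed that it can drive a policy to a limit that is pessimal for both the discounted and the undiscounted objective. They contrasted this with temporal-difference (TD) learning, which also follows no gradient but has convergence and error guarantees. They closed by asking why the update is effective in practice.

Later work answers this in two cases: when the policy is tabular, and when $\gamma$ is so close to one that the update is a small perturbation of a true gradient (see Section 8). Neither case covers a neural policy trained with $\gamma=0.99$ on slowly mixing episodes of a thousand steps.

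We show that the update has a positivity property that needs neither assumption (Section 4). It has three consequences.

- When the effective number of parameters is large compared with the horizon, the update increases the undiscounted return for all but an exponentially small fraction of reward functions. No choice of dynamics can make counterexamples common (Section 5).
- When the reward measures distance to a target occupancy, as in adversarial imitation, the update is locally stable and its error is within an explicit factor of the best achievable nearby. This is a local counterpart, for the actor, of the Tsitsiklis–Van Roy theorem (Section 6).
- Neither statement holds for the correct discounted gradient, or for any outer discount below one (Section 7).

Our results concern expected on-policy updates with exact action values. They are average-case or local, and we do not claim convergence to a global optimum. The examples of [14] rule out such a claim for arbitrary rewards.

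## 2 Notation

An episodic *Markov decision process* (MDP) has finitely many nonterminal states and actions, transition probabilities $p(s'\mid s,a)$, an initial distribution, and a reward function $R(s,a)$. A *policy* $\pi^\theta(a\mid s)$ is positive and twice continuously differentiable in $\theta$, which ranges over an open subset of $\mathbb R^n$. We assume that every state is reachable and that the episode length $T$ is almost surely finite. For a function $f$ of state-action pairs, write $f_t=f(S_t,A_t)$ for $t<T$ and $f_t=0$ afterwards.

The *objectives* are $J_\gamma(\theta)=\mathbb E\sum_t\gamma^tR_t$ and $J=J_1$. The undiscounted *occupancy* is
$$d^\theta(s,a)=\sum_t\Pr(S_t=s,A_t=a)>0,\qquad d^\theta(s)=\sum_a d^\theta(s,a).$$
We omit $\theta$ when it is fixed. The *on-policy inner product* is
$$\langle f,g\rangle=\sum_{s,a}d(s,a)f(s,a)g(s,a)=\mathbb E\sum_tf_tg_t .$$
It is applied componentwise to vector-valued functions. Its norm, and operator norms, are written $\|\cdot\|$. The Euclidean norm is $|\cdot|$.

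The *transition operator* is $(Pf)(s,a)=\sum_{s',a'}p(s'\mid s,a)\pi(a'\mid s')f(s',a')$, and $P^*$ is its adjoint for $\langle\cdot,\cdot\rangle$. Termination implies that $P$ has spectral radius below one. Thus the *action-value function* $Q_\gamma=(I-\gamma P)^{-1}R$ is defined for all $\gamma\in[0,1]$. The *compatible features* are $\psi=\nabla_\theta\ln\pi^\theta$, and the *Fisher matrix* is $\mathcal I=\langle\psi,\psi^\top\rangle$.

A *horizon* for the policy is any number $H$ such that
$$\mathbb E\Big(\sum_tf_t\Big)^2\le H\,\mathbb E\sum_tf_t^2\qquad\text{for all }f.\tag{1}$$
By Cauchy–Schwarz, any bound on the episode length is a horizon. In general, sixteen times the largest expected remaining episode length is a horizon (see the appendix). Necessarily $H\ge1$. We set
$$\kappa=\min\big\{H,\;1+(1-\gamma)^2(H-1)^2\big\}.$$

## 3 Problem Statement

Consider the update with inner discount $\gamma$ and outer discount $\lambda$:
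$$F_{\lambda,\gamma}(\theta;R)=\mathbb E\sum_{t<T}\lambda^t\,\psi(S_t,A_t)\,Q_\gamma(S_t,A_t).$$
The policy gradient theorem states that $F_{\gamma,\gamma}=\nabla J_\gamma$. The update used in practice, and studied in [14], is $F_\gamma:=F_{1,\gamma}$. In particular, $F_1=\nabla J$.

Since $F_\gamma$ fails for some rewards, we need a way to measure how many. Call a random reward *isotropic at $\theta$* if its entries are independent and
$$R(s,a)\sim\mathcal N\big(0,\,1/d^\theta(s,a)\big).$$
This is the standard Gaussian for the on-policy inner product:
$$\mathbb E\,\langle f,R\rangle\langle g,R\rangle=\langle f,g\rangle.\tag{2}$$
The probability of a scale-invariant event is then the fraction of the sphere $\{R:\mathbb E\sum_tR_t^2=1\}$ on which it occurs. The law is also consistent under refinement: if a state is split into copies, the occupancy-weighted average of their rewards has the original law. Section 5 treats other laws as well.

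We ask three questions.

- For what fraction of rewards does $F_\gamma$ increase $J$?
- Does $F_\gamma$ have a convergence and error guarantee like that of TD learning?
- Would restoring the outer discount improve either answer?

## 4 $F_\gamma$ Is Aligned with the Undiscounted Gradient

We first write $F_\gamma$ as an inner product with the reward (Lemma 4.1). We then prove the inequality on which the rest of the paper depends (Theorem 4.2). Define the *expected trace*
$$z_\gamma=(I-\gamma P^*)^{-1}\psi .$$
The next lemma collects known facts [3, 12, 20].

**Lemma 4.1.**

1. $\|P^*\|=\|P\|\le1$.
2. For every $f$, the function $P^*f$ depends only on the state, and $\langle\psi,P^*f\rangle=0$.
3. $F_\gamma(\theta;R)=\langle z_\gamma,R\rangle$, and $z_1=\nabla_\theta\ln d^\theta$.

*Proof.* Jensen's inequality gives $\|Pf\|^2\le\mathbb E\sum_{t\ge1}f_t^2\le\|f\|^2$. The adjoint is
$$(P^*f)(s',a')=\frac1{d(s')}\sum_{s,a}d(s,a)\,p(s'\mid s,a)\,f(s,a),$$
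which does not involve $a'$. Since $\sum_a\pi(a\mid s)\psi(s,a)=0$, every function of the state is orthogonal to $\psi$.

Finally, $F_\gamma=\langle\psi,(I-\gamma P)^{-1}R\rangle=\langle z_\gamma,R\rangle$. At $\gamma=1$ this equals $\nabla J=\sum_{s,a}R(s,a)\nabla d(s,a)$ for every $R$, so $d\,z_1=\nabla d$. ∎

**Theorem 4.2 (Alignment).** *Fix any MDP, parameterization, parameter $\theta$, discount $\gamma\in[0,1]$, and direction $v\in\mathbb R^n$. Put $\varphi=v\cdot\psi$, $x=v\cdot z_1$, and $y=v\cdot z_\gamma$. Then*
$$\langle x-\varphi,\;y-\varphi\rangle\ge\|y-\varphi\|^2,\tag{3}$$
$$\langle x,y\rangle\ge\|y\|^2\ge\|\varphi\|^2=v^\top\mathcal Iv,\tag{4}$$
$$\|x\|^2\le H\|\varphi\|^2,\qquad\|x-y\|^2\le(1-\gamma)^2(H-1)^2\|y\|^2.\tag{5}$$
*Consequently,*
$$\langle x,y\rangle\ge\|x\|\,\|y\|/\sqrt\kappa.\tag{6}$$

*Proof.* Let $u=P^*x$ and $w=P^*y$. By the definition of the traces,
$$x=\varphi+u,\qquad y=\varphi+\gamma w .$$
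The term $\varphi$ cancels in the difference, so $u-w=P^*(x-y)=P^*(u-\gamma w)$. Lemma 4.1 gives $\|u-w\|^2\le\|u-\gamma w\|^2$. For $\gamma<1$, expanding and dividing by $2(1-\gamma)$ yields
$$\langle u,w\rangle\ge\frac{1+\gamma}2\|w\|^2\ge\gamma\|w\|^2 .$$
For $\gamma=1$ this holds because $u=w$. Multiplying by $\gamma$ proves (3). Since $\varphi$ is orthogonal to $u$ and $w$,
$$\langle x,y\rangle=\|\varphi\|^2+\gamma\langle u,w\rangle\ge\|\varphi\|^2+\gamma^2\|w\|^2=\|y\|^2,$$
which proves (4).

For (5), note that $\varphi_t$ has mean zero given $S_t$ and the earlier history. Therefore $\mathbb E(\sum_t\varphi_t)^2=\|\varphi\|^2$, and $\mathbb E[\varphi_tx_k]=0$ for $k<t$. By Cauchy–Schwarz and (1),
$$\|x\|^2=\langle\varphi,(I-P)^{-1}x\rangle=\mathbb E\Big[\sum_t\varphi_t\sum_kx_k\Big]\le\|\varphi\|\sqrt H\,\|x\|.$$
This is the first bound.

For the second, let $N=\sum_{k\ge1}P^k$. Since $(I-P^*)x=(I-\gamma P^*)y$, we have $x-y=(1-\gamma)N^*y$. Expanding the square in (1) gives
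$$\langle f,(N+N^*)f\rangle\le(H-1)\|f\|^2.$$
The operator $N+N^*$ is self-adjoint with nonnegative entries, so its norm is at most $H-1$. It dominates the nonnegative operator $N^*$ entrywise, so $\|N^*\|\le H-1$. This proves (5).

For (6), assume $y\ne0$ and let $\omega$ be the angle between $x$ and $y$. By (4), the component of $x$ along $y$ is at least $\|y\|$. Hence $\cos\omega\ge\|y\|/\|x\|\ge1/\sqrt H$. The component of $x$ orthogonal to $y$ has norm at most $\|x-y\|$, so $\tan\omega\le(1-\gamma)(H-1)$. Together these give $\cos\omega\ge1/\sqrt\kappa$. ∎

The term $\varphi$ credits an action for its immediate reward, and both updates share it. Inequality (3) says that they also agree, on balance, about *delayed* rewards, however long the delays are. The cancellation of $\varphi$ is the step that uses the absence of the outer discount.

A first consequence involves no randomness. For a pair $g=(s,a)$, consider the task that pays one for each visit to $g$. Its undiscounted return is $d^\theta(g)$.

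**Corollary 4.3.** *At every $\theta$ and for every $\gamma$,*
$$\sum_g\nabla\ln d^\theta(g)\cdot F_\gamma(\theta;\mathbf 1_g)\ge\operatorname{tr}\mathcal I .$$

*Proof.* By Lemma 4.1, the sum is $\sum_gd(g)\,z_1(g)\cdot z_\gamma(g)$. Apply (4) to each coordinate. ∎

Thus, if $\mathcal I\neq0$ and each task takes a small step from a common policy, the geometric mean of their undiscounted returns increases.

## 5 $F_\gamma$ Ascends the Undiscounted Objective for Most Rewards

This section answers the first question. A concentration bound (Lemma 5.1) turns alignment into ascent at a given policy (Theorem 5.2). We show that the resulting threshold is sharp, extend the conclusion to a whole trust region, and then vary the reward law.

**Lemma 5.1.** *Let $X,Y\in\mathbb R^n$ be jointly Gaussian and centered, with $\mathbb E[(v\cdot X)(v\cdot Y)]\ge\mathbb E(v\cdot Y)^2$ for all $v$. Let $m=\mathbb E[X\cdot Y]$, and suppose $\operatorname{Cov}X\preceq\Lambda I$ with $\Lambda>0$. Then $\operatorname{Cov}Y\preceq\operatorname{Cov}X$, $m\ge\mathbb E|Y|^2$, and*
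$$\Pr\big(X\cdot Y\le(1-\delta)m\big)\le\exp\Big(-\frac{\delta^2m}{8\Lambda}\Big)\qquad(0<\delta\le1).$$

The proof is in the appendix.

Let $K\succeq0$ be a preconditioner that does not depend on the reward, with $\operatorname{tr}(K\mathcal I)>0$. Define the *effective number of parameters*
$$n_K=\frac{\operatorname{tr}(K\mathcal I)}{\|K^{1/2}\mathcal IK^{1/2}\|}.$$
For the plain update, $K=I$ and $n_K$ is the effective rank of $\mathcal I$. For the natural update, $K$ is the pseudoinverse of $\mathcal I$ and $n_K=\operatorname{rank}\mathcal I$.

**Theorem 5.2.** *For every MDP, parameterization, $\theta$, and $\gamma\in[0,1]$, if $R$ is isotropic at $\theta$, then*
$$\mathbb E\big[\nabla J^\top KF_\gamma\big]\ge\mathbb E\big[F_\gamma^\top KF_\gamma\big]\ge\operatorname{tr}(K\mathcal I)$$
*and*
$$\Pr\big(\nabla J^\top KF_\gamma\le0\big)\le\exp\Big(-\frac{n_K}{8H}\Big).$$

*Proof.* Let $X=K^{1/2}\langle z_1,R\rangle$ and $Y=K^{1/2}\langle z_\gamma,R\rangle$. Apply (2) and Theorem 4.2 in the direction $K^{1/2}v$. Inequality (4) gives
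$$\mathbb E[(v\cdot X)(v\cdot Y)]\ge\mathbb E(v\cdot Y)^2\ge v^\top K^{1/2}\mathcal IK^{1/2}v .$$
Summing over an orthonormal basis proves the first claim. By (5), $\operatorname{Cov}X\preceq HK^{1/2}\mathcal IK^{1/2}$. Lemma 5.1 with $\delta=1$ proves the second. ∎

The bound involves neither the discount factor nor the number of states. For the natural update with $H=1000$ and a Fisher matrix of rank $10^5$, it is below $4\times10^{-6}$. The pessimal example of [14], by comparison, has one parameter.

**Proposition 5.3 (Sharpness).** *For all integers $n,H\ge1$ there are an MDP with episodes of length $H$ and a policy whose Fisher matrix is a positive multiple of $I_n$, with the following properties. At $\gamma=0$, equality holds in (6). For each fixed $\gamma<1$ and isotropic $R$, we have $\Pr(\nabla J\cdot F_\gamma\le0)\to1/2$ as $n/H\to0$.*

*Proof.* Let the two actions at the initial state lead into disjoint corridors of $H-1$ states. The first action has probability $\sigma(\theta)=1/(1+e^{-\theta})$, and the policy is uniform in the corridors. At $\theta=0$, the trace at time $t$ is $z_\gamma=\pm\gamma^t/2$, with the sign given by the initial action. The cosine between $z_\gamma$ and $z_1$ is therefore
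$$\rho=\frac{\sum_{t<H}\gamma^t}{\big(H\sum_{t<H}\gamma^{2t}\big)^{1/2}}\le\frac1{(1-\gamma)\sqrt H}.$$
At $\gamma=0$ we have $\rho=1/\sqrt H=1/\sqrt\kappa$.

Now take $n$ disjoint copies, each with its own parameter, and start in a uniformly chosen copy. After rescaling, $F_\gamma$ is a standard Gaussian vector $Y$, and $\nabla J$ is $\rho Y+\sqrt{1-\rho^2}\,Y'$ for an independent copy $Y'$. Their inner product has the sign of $\rho|Y|+\sqrt{1-\rho^2}\,\zeta$, where $\zeta$ is standard normal. As $n/H\to0$, we have $\rho\to0$ and $\rho|Y|\to0$ in probability. ∎

Once training starts, the policy depends on the reward, so Theorem 5.2 cannot simply be applied again. The next theorem draws the reward once and controls all policies in a trust region simultaneously.

Suppose $\mathcal I(\theta_0)$ is nonsingular, and choose linear coordinates in which it is the identity. This corresponds to the natural update with the Fisher matrix frozen at $\theta_0$. Let $U$ be a closed ball of radius $r$ about $\theta_0$ inside the parameter domain. Let $L$ satisfy
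$$|F_\eta(\theta;f)-F_\eta(\theta';f)|\le L\,|\theta-\theta'|\,\|f\|\tag{7}$$
for all $\theta,\theta'\in U$, all $f$, and $\eta\in\{\gamma,1\}$. The norm is taken at $\theta_0$. Such an $L$ exists by smoothness.

**Theorem 5.4.** *Let $R$ be isotropic at $\theta_0$, and suppose $80Lr\sqrt\kappa\le1$. With probability at least $1-5e^{-n/(32H)}$, all of the following hold.*

1. *$\nabla J\cdot F_\gamma>0$ at every point of $U$.*
2. *On $U$, the update $F_\gamma$ is the gradient of $J$ for some Riemannian metric.*
3. *The solution of $\dot\theta=F_\gamma(\theta)$ from $\theta_0$ increases $J$ until it reaches a point $\theta_1$ on the boundary of $U$, and*
$$J(\theta_1)-J(\theta_0)\ge\max\left\{\frac{r\sqrt n}{12\sqrt\kappa},\;\frac{\max_UJ-J(\theta_0)}{36\sqrt\kappa}\right\}.$$

The proof is in the appendix. Part 2 is consistent with [14], whose result concerns Euclidean gradients. The metric here depends on the reward.

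Ascent does not require isotropy, independence, or rewards that depend on the action.

**Theorem 5.5.** *Let $R$ be a centered Gaussian reward. Suppose that either*

- *(a) $R$ depends only on the state, with independent entries of variance $1/d(s)$; or*
- *(b) $\operatorname{Cov}(PR)\preceq\operatorname{Cov}(R)$.*

*Then $\mathbb E[\nabla J^\top KF_\gamma]\ge\frac12\mathbb E[F_\gamma^\top KF_\gamma]$. If $\operatorname{Cov}(K^{1/2}\nabla J)\preceq\Lambda I$ with $\Lambda>0$, then*
$$\Pr\big(\nabla J^\top KF_\gamma\le0\big)\le\exp\Big(-\frac{\mathbb E[F_\gamma^\top KF_\gamma]}{32\Lambda}\Big).$$

*Proof.* Write $\langle f,g\rangle_R=\mathbb E\langle f,R\rangle\langle g,R\rangle$, with seminorm $\|\cdot\|_R$. It suffices to show that $\langle x,y\rangle_R\ge\frac12\|y\|_R^2$ for every direction $v$. Lemma 5.1 then applies to $X=K^{1/2}\nabla J$ and $Y=\frac12K^{1/2}F_\gamma$.

In case (a), $\langle x,y\rangle_R=\langle x-\varphi,y-\varphi\rangle$ and $\|y\|_R=\|y-\varphi\|$, so the claim follows from (3).

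In case (b), $\|P^*f\|_R^2=\operatorname{Var}\langle f,PR\rangle\le\|f\|_R^2$. From $y=(I-\gamma P^*)^{-1}(I-P^*)x$ we obtain
$$x-y=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}(P^*)^kx .$$
The coefficients are nonnegative and sum to at most one, so $\|x-y\|_R\le\|x\|_R$. Squaring gives the claim. ∎

Condition (b) says that the expected next reward is no more variable than the current reward. A single law can satisfy it for all policies. For example, suppose that states are histories and rewards are independent and identically distributed. Then every row and column of $P$ sums to at most one, so $PP^\top\preceq I$.

## 6 $F_\gamma$ Has a Guarantee Like That of TD Learning

We turn to the second question. Linear on-policy TD learning is stable because its update matrix is positive definite, and its error is at most a fixed multiple of the best achievable [20]. We prove local versions of both statements for the actor, with an arbitrary parameterization. The reward here measures an error, and it is not random.

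Let $\nu$ be a positive *target* on state-action pairs, and define
$$D(d\,\|\,\nu)=\sum_{s,a}\Big(d\ln\frac d\nu-d+\nu\Big),\qquad G_\nu(\theta)=F_\gamma\Big(\theta;\ \ln\frac\nu{d^\theta}\Big).$$
At $\gamma=1$, the field $G_\nu$ is $-\nabla D(d^\theta\|\nu)$. For $\gamma<1$, it describes two procedures as they are usually implemented.

- In adversarial imitation [5, 6], $\nu$ is the expert's occupancy. The reward is the logit of the optimal discriminator between the pairs visited in expert episodes and in learner episodes.
- In occupancy-regularized RL [8], the reward is $R-\beta\ln(d^\theta/d^{\theta^*})$ for a reference policy $\theta^*$. The update is $\beta G_\nu$ with $\nu=d^{\theta^*}e^{R/\beta}$.

Fix $\theta^*$ with nonsingular Fisher matrix. In this section, traces, norms, and $\kappa$ are evaluated at $\theta^*$. Let $M=\langle z_\gamma,z_1^\top\rangle$. By (4),
$$v^\top Mv\ge v^\top\mathcal Iv>0\qquad(v\ne0).\tag{8}$$
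So $M$ is invertible, and the components of $z_1$ span an $n$-dimensional space $\mathcal T$. Write $f=f_\parallel+f_\perp$ for the orthogonal decomposition with respect to $\mathcal T$, and define
$$\Pi f=z_1\cdot M^{-1}\langle z_\gamma,f\rangle .$$

**Lemma 6.1.** *For every $f$,*
$$\Pi f_\parallel=f_\parallel,\qquad\|\Pi f_\perp\|^2\le(\kappa-1)\|f_\perp\|^2,\qquad\|f-\Pi f\|^2\le\kappa\|f_\perp\|^2.$$

*Proof.* The first claim follows from $\langle z_\gamma,z_1\cdot v\rangle=Mv$.

For the second, take $v=M^{-1}\langle z_\gamma,f_\perp\rangle$, which we may assume is nonzero. In the notation of Theorem 4.2, $x=\Pi f_\perp$ and $\langle x,y\rangle=v^\top Mv=\langle y,f_\perp\rangle$. Let $\omega$ be the angle between $x$ and $y$. Since $f_\perp$ is orthogonal to $x$,
$$\|x\|\,\|y\|\cos\omega\le\|y\|\,\|f_\perp\|\sin\omega .$$
By (6), $\tan^2\omega\le\kappa-1$, which proves the claim.

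Finally, $f-\Pi f=f_\perp-\Pi f_\perp$, and the two terms on the right are orthogonal. ∎

**Theorem 6.2.** *For every $\gamma\in[0,1]$ and $\varepsilon>0$, there are a closed ball $U$ centered at $\theta^*$ and numbers $\delta,\bar\alpha>0$ such that the following hold whenever $\|\ln(\nu/d^{\theta^*})\|_\infty\le\delta$.*

1. *$G_\nu$ has exactly one zero $\theta_\nu$ in $U$. For $0<\alpha\le\bar\alpha$, the iterates $\theta_{k+1}=\theta_k+\alpha G_\nu(\theta_k)$ converge to it geometrically from every point of $U$.*
2. *The limit satisfies*
$$D(d^{\theta_\nu}\|\nu)\le(\kappa+\varepsilon)\min_{\theta\in U}D(d^\theta\|\nu).$$

*Proof.* Put $\xi=\ln(\nu/d^{\theta^*})$. The field $G_\nu(\theta)$ is continuously differentiable in $(\theta,\xi)$. At $(\theta^*,0)$ the reward vanishes, so only its derivative contributes to the Jacobian. Lemma 4.1 gives $\partial_\theta G_\nu=-M$ there.

By (8) and continuity, there are $c_1,c_2>0$ such that
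$$v^\top(\partial_\theta G_\nu)v\le-c_1|v|^2,\qquad\|\partial_\theta G_\nu\|\le c_2$$
on $U$, provided its radius $r$ and $\delta$ are small. For $\alpha\le\bar\alpha:=c_1/c_2^2$, the map $\theta\mapsto\theta+\alpha G_\nu(\theta)$ has Lipschitz constant at most
$$\sqrt{1-2\alpha c_1+\alpha^2c_2^2}\le1-\alpha c_1/2$$
on $U$. Decrease $\delta$ until $|G_\nu(\theta^*)|\le c_1r/2$. The map then sends $U$ into itself, and the contraction mapping theorem proves part 1.

For part 2, fix any $\theta\in U$. Put $f=\ln(\nu/d^\theta)$ and $\Delta=\theta_\nu-\theta$. Below, $o(1)$ denotes a quantity that tends to zero as $r,\delta\to0$, uniformly in $\theta$ and $\nu$. The linear map $F_\gamma(\theta;\cdot)$ is continuous in $\theta$, so
$$G_\nu(\theta)=\langle z_\gamma,f\rangle+o(1)\|f\|.$$
Integrating the Jacobian from $\theta_\nu$ to $\theta$ gives $G_\nu(\theta)=M\Delta+o(1)|\Delta|$. Hence $\Delta=M^{-1}\langle z_\gamma,f\rangle+o(1)\|f\|$, and
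$$\ln(\nu/d^{\theta_\nu})=f-z_1\cdot\Delta+o(1)|\Delta|=f-\Pi f+o(1)\|f\| .$$
By Lemma 6.1, this function has norm at most $(\sqrt\kappa+o(1))\|f\|$. Also,
$$D(d^\theta\|\nu)=\sum_{s,a}d^\theta\,(e^f-1-f)=\big(\tfrac12+o(1)\big)\|f\|^2,$$
and the same expansion holds at $\theta_\nu$. Therefore $D(d^{\theta_\nu}\|\nu)\le(\kappa+o(1))D(d^\theta\|\nu)$. Choose $r$, and then $\delta$, small enough. ∎

The bound has no additive term for discounting. Its factor is exact at $\gamma=0$. To see this, take the example of Proposition 5.3 with $n=1$, and let $\xi$ be a small multiple of $(z_0)_\perp$. Then $\|\xi-\Pi\xi\|^2=H\|\xi\|^2$.

We can now evaluate the *limiting* policy for a fixed reward under strong regularization.

**Corollary 6.3.** *Fix a reward $R$, and for large $\beta$ let $\theta_\beta$ be the limit in Theorem 6.2 for $\nu=d^{\theta^*}e^{R/\beta}$. Then*
$$\Gamma(R):=\lim_{\beta\to\infty}\beta\big(J(\theta_\beta)-J(\theta^*)\big)=\|R_\parallel\|^2+\langle R_\parallel,\Pi R_\perp\rangle .$$
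*If $R$ is isotropic at $\theta^*$, then for every $\gamma\in[0,1]$,*
$$\mathbb E\,\Gamma(R)=n,\qquad\Pr\big(\Gamma(R)\le0\big)\le\tfrac12\,(1-1/\kappa)^{n/2}.$$

*Proof.* The implicit function theorem gives $\theta_\beta-\theta^*=\beta^{-1}M^{-1}\langle z_\gamma,R\rangle+o(1/\beta)$. Since $\nabla J=\langle z_1,R\rangle$, the limit is $\langle R,\Pi R\rangle$. Lemma 6.1 gives the stated formula.

For isotropic $R$, the parts $R_\parallel$ and $R_\perp$ are independent, and $\|R_\parallel\|^2$ is chi-squared with $n$ degrees of freedom. Given $R_\parallel$, the second term is a centered Gaussian with variance at most $(\kappa-1)\|R_\parallel\|^2$. This proves the claim about the mean and settles the case $\kappa=1$. Otherwise, the Gaussian tail bound gives
$$\Pr(\Gamma\le0)\le\tfrac12\,\mathbb E\exp\Big(-\frac{\|R_\parallel\|^2}{2(\kappa-1)}\Big)=\tfrac12\Big(1+\frac1{\kappa-1}\Big)^{-n/2}=\tfrac12\,(1-1/\kappa)^{n/2}.\qquad∎$$

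To leading order, every discount factor thus yields the same mean gain in undiscounted return as the exact gradient. The cost of discounting appears as variance and as extra movement away from the reference policy.

The formula also says something about each individual reward. The rewards $R_\parallel+R_\perp$ and $R_\parallel-R_\perp$ have the same undiscounted gradient at $\theta^*$. Whatever discounting subtracts from $\Gamma$ on one, it adds on the other.

## 7 Restoring the Outer Discount Breaks Both Guarantees

One might expect the correct discounted gradient, $F_{\gamma,\gamma}$, to behave at least as well as $F_\gamma$. We answer the third question by showing that $\lambda=1$ is the only outer discount for which the preceding guarantees hold in every MDP.

**Theorem 7.1.** *Let $\gamma\in(0,1]$, $\lambda\in[0,1)$, and $\varepsilon>0$. There are an MDP with bounded episodes, a smooth parameterization, and a parameter $\theta^*$, with Fisher matrix a positive multiple of the identity, such that:*

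1. *For $R$ isotropic at $\theta^*$, with probability at least $1-\varepsilon$,*
$$\nabla J\cdot F_{\lambda,\gamma}<0<\nabla J\cdot F_\gamma .$$
2. *For the exactly attainable target $\nu=d^{\theta^*}$, the point $\theta^*$ is a repelling zero of $\theta\mapsto F_{\lambda,\gamma}(\theta;\ln(\nu/d^\theta))$.*

*Proof.* There are two actions, $+$ and $-$. With probability $1/2$, the episode starts in $s_1$. Otherwise it follows a corridor and reaches $s_2$ at time $\ell$. In both $s_1$ and $s_2$, action $\pm$ leads to the state $s_\pm$, where either action ends the episode. Put $c=1+3/\gamma$ and
$$\pi^\theta(+\mid s_1)=\sigma(\theta),\qquad\pi^\theta(+\mid s_2)=\sigma(-c\theta).$$
The policy is uniform elsewhere, and $\theta^*=0$.

Let $D_i=R(s_i,+)-R(s_i,-)$ for $i=1,2$. Let $D_3$ be the action-averaged reward at $s_+$ minus that at $s_-$. Every pair involved has occupancy $1/4$. For isotropic $R$, the variables $D_1,D_2,D_3$ are therefore independent, with variances $8$, $8$, and $4$. Since $\sigma'(0)=1/4$,
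$$F_{\lambda,\gamma}=\tfrac18\big[D_1+\gamma D_3-c\lambda^\ell(D_2+\gamma D_3)\big],\qquad\nabla J=\tfrac18\big[D_1-cD_2-(c-1)D_3\big].$$
Using $\gamma(c-1)=3$, we obtain
$$\mathbb E[\nabla J\,F_{\lambda,\gamma}]=\tfrac1{16}\big[2+2c^2\lambda^\ell-3(1-c\lambda^\ell)\big].$$
This tends to $-1/16$ as $\ell\to\infty$. Fix $\ell$ so that it is negative. With $\lambda$ replaced by one, the same expression is positive.

Take $n$ disjoint copies with separate parameters, and start in a uniformly chosen copy. Occupancies are divided by $n$ and reward variances are multiplied by $n$. Each inner product in part 1 is then the average of $n$ independent copies of the corresponding product above. The law of large numbers proves part 1.

As in Theorem 6.2, the Jacobian in part 2 comes only from differentiating the reward. Its $j$th column is $-F_{\lambda,\gamma}(\theta^*;z_{1,j})$. By (2), the Jacobian equals $-\mathbb E[F_{\lambda,\gamma}\nabla J^\top]$, which is a positive multiple of the identity. ∎

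The example works because $s_+$ and $s_-$ can be reached both early and late. The outer discount hides the late decision, which has the larger influence on how often each is visited. In part 2 only the actor is corrected, while the discriminator still uses undiscounted samples.

## 8 Literature Review

### 8.1 Guarantees for the update

Thomas [19] drew attention to the missing discount and gave a condition under which the natural update has an average-reward interpretation. Nota and Thomas [14] proved the negative results that motivate this paper. Tang et al. [18] studied the family $F_{\lambda,\gamma}$ and identified $F_\gamma$ as one of two terms in a decomposition of $\nabla J$. Such a decomposition does not determine the sign of $\nabla J\cdot F_\gamma$. Zhang et al. [25] studied the mismatch empirically and related it to representation learning.

For tabular policies, Laroche and Tachet des Combes [9] and Wang et al. [23] prove convergence to the *discounted* optimum. These results are global, but they exclude parameter sharing between states.

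For general policies, Baxter and Bartlett [3], Kakade [7], Marbach and Tsitsiklis [11], Wu et al. [24], and Wang et al. [23] control the error through $1-\gamma$ and a mixing time or episode length. Nota [13] obtains convergence by increasing $\gamma$ to one. These bounds hold for each reward, but they are informative only when $\gamma$ is close to one on the time scale of the task. Inequality (4) and the probability bound in Theorem 5.2 do not depend on $\gamma$.

### 8.2 Sources of the techniques

The nonexpansiveness of $P$ in the on-policy norm is the key lemma of Tsitsiklis and Van Roy [20]. The trace form of the update is classical [3, 11]. The backward recursion for $\nabla\ln d$ is due to Morimura et al. [12]. Its discounted version was used for imitation by Schroecker et al. [16], and expected traces were studied by van Hasselt et al. [22].

Lemma 6.1 follows the oblique-projection view of TD learning [15]. Describing typical behavior through a distribution over rewards has a precedent in Turner et al. [21]. The Gaussian estimates are standard [1, 10], as is the construction of a metric from a strict Lyapunov function [2].

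To our knowledge, the alignment inequality, its consequences for ascent and stability, and their failure under an outer discount are new.

## 9 Conclusions

In every episodic MDP, the update without the outer discount is aligned with the undiscounted gradient in the on-policy inner product (Section 4). It therefore ascends the undiscounted objective for most rewards once the effective number of parameters is large compared with the horizon (Section 5). It also has a local stability and error guarantee like that of TD learning (Section 6). The correct discounted gradient has neither property in general (Section 7).

Practical rewards are designed rather than sampled, and we have not shown that any particular benchmark is typical in our sense. Unregularized training beyond one trust region and the effect of an approximate bootstrapped critic also remain open.

## Appendix

### Proof of Lemma 5.1

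Cauchy–Schwarz and the hypothesis give $\mathbb E(v\cdot Y)^2\le\mathbb E(v\cdot X)^2$. Summing the hypothesis over an orthonormal basis gives $m\ge\mathbb E|Y|^2$.

Write $X=A\zeta$ and $Y=B\zeta$ with $\zeta$ standard Gaussian, so that $\|A\|^2,\|B\|^2\le\Lambda$. Let $\mu_i$ be the eigenvalues of $\frac12(A^\top B+B^\top A)$. Then $X\cdot Y$ has the law of $\sum_i\mu_i\zeta_i^2$, and
$$\sum_i\mu_i=m,\qquad|\mu_i|\le\Lambda,\qquad\sum_i\mu_i^2\le\|A\|^2\operatorname{tr}(B^\top B)\le\Lambda m .$$
Take $t=\delta/(4\Lambda)$, so that $|2t\mu_i|\le1/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\ln\mathbb E\,e^{-tX\cdot Y}=-\tfrac12\sum_i\ln(1+2t\mu_i)\le-tm+2t^2\Lambda m .$$
Markov's inequality bounds the desired probability by $\exp(-t\delta m+2t^2\Lambda m)=\exp(-\delta^2m/(8\Lambda))$. ∎

### Proof of Theorem 5.4

We use two facts about centered Gaussian processes with continuous paths on a compact set [1].

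- *Sudakov–Fernique.* If every increment of $W$ has variance at most that of the corresponding increment of $W'$, then $\mathbb E\sup W\le\mathbb E\sup W'$.
- *Borell–TIS.* If all variances of $W$ are at most $b^2$, then $\Pr(\sup W>\mathbb E\sup W+t)\le e^{-t^2/(2b^2)}$ for $t>0$.

**Estimates at the center.** Let $X=\nabla J(\theta_0)$ and $Y=F_\gamma(\theta_0)$. Put $\bar x^2=\mathbb E|X|^2$, $\bar y^2=\mathbb E|Y|^2$, and $m=\mathbb E[X\cdot Y]$. Inequalities (4) and (5) can be summed over the coordinates. The argument for (6), applied to the summed inequalities, gives
$$\bar x\ge\bar y\ge\sqrt n,\qquad m\ge n,\qquad m\ge\bar x\bar y/\sqrt\kappa .$$
Both $X$ and $Y$ have covariance at most $HI$. By Lemma 5.1, $X\cdot Y\ge m/2$ except with probability $e^{-n/(32H)}$. Apply Borell–TIS to $|X|=\sup_{|v|\le1}v\cdot X$, and likewise to $|Y|$. It gives $|X|\le2\bar x$ and $|Y|\le2\bar y$, each except with probability $e^{-n/(2H)}$.

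**Variation over the ball.** For $\eta\in\{\gamma,1\}$, define
$$W(\theta,v)=v\cdot\big(F_\eta(\theta;R)-F_\eta(\theta_0;R)\big),\qquad\theta\in U,\ |v|\le1 .$$
By (2), the standard deviation of a linear functional of $R$ equals its norm. By (7), $W$ therefore has standard deviation at most $Lr$. Its increments have standard deviation at most $L|\theta-\theta'|+Lr|v-v'|$. Compare it with
$$W'(\theta,v)=\sqrt2\,L\big(\zeta\cdot(\theta-\theta_0)+r\,\zeta'\cdot v\big),$$
where $\zeta,\zeta'$ are independent standard Gaussian vectors in $\mathbb R^n$. Sudakov–Fernique gives $\mathbb E\sup W\le3Lr\sqrt n$. By Borell–TIS, except with probability $e^{-n/2}$,
$$\sup_{\theta\in U}|F_\eta(\theta)-F_\eta(\theta_0)|\le\epsilon:=4Lr\sqrt n\le\frac{\bar y}{20\sqrt\kappa}.$$

**Conclusion.** The five exceptional events have total probability at most $5e^{-n/(32H)}$. Outside them, throughout $U$, we have $|\nabla J|\le3\bar x$, $|F_\gamma|\le3\bar y$, and
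$$\nabla J\cdot F_\gamma\ge\frac{\bar x\bar y}{2\sqrt\kappa}-\epsilon(2\bar x+2\bar y+\epsilon)\ge\frac{\bar x\bar y}{2\sqrt\kappa}-5\epsilon\bar x\ge\frac{\bar x\bar y}{4\sqrt\kappa}.$$
This proves part 1.

For part 2, set
$$K(\theta)=\frac{F_\gamma F_\gamma^\top}{F_\gamma\cdot\nabla J}+I-\frac{\nabla J\,\nabla J^\top}{|\nabla J|^2}.$$
Then $K\nabla J=F_\gamma$ and $K\succeq0$. A null vector of $K$ is parallel to $\nabla J$ and orthogonal to $F_\gamma$, so it is zero. Thus $K^{-1}$ is the required metric.

For part 3, $J$ is bounded on $U$ and increases along the flow at rate at least $\bar x\bar y/(4\sqrt\kappa)$. The flow must therefore reach the boundary. Doing so takes time at least $r/(3\bar y)$, so the gain is at least $r\bar x/(12\sqrt\kappa)$. The two stated bounds follow from $\bar x\ge\sqrt n$ and $\max_UJ-J(\theta_0)\le3r\bar x$. ∎

### A horizon for unbounded episodes

Let $\bar T$ be the largest expected remaining episode length from any state-action pair, counting the current step. We show that $H=16\bar T$ satisfies (1).

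It suffices to take $f\ge0$. Put $Z=\sum_tf_t$ and $Q=(I-P)^{-1}f$. Then $\mathbb EZ^2\le2\langle f,Q\rangle\le2\|f\|\|Q\|$.

Let $B_t$ be the running maximum of the martingale $\mathbb E[Z\mid S_0,A_0,\dots,S_t,A_t]$, with $B_{-1}=0$. Since $f\ge0$, we have $Q(S_t,A_t)\le B_t$ for $t<T$. Conditioning at each time $k$ and then applying Doob's inequality,
$$\|Q\|^2\le\mathbb E\sum_{k<T}(B_k^2-B_{k-1}^2)(T-k)\le\bar T\,\mathbb E\sup_tB_t^2\le4\bar T\,\mathbb EZ^2 .$$
Combining the two bounds gives $\mathbb EZ^2\le16\bar T\|f\|^2$. ∎
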